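# Model-Free Adaptive Control of Positive Systems with $m$ Inputs and Nonnegative Disturbances: The Competitive Ratio Is $2m-O(\sqrt m)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, the price of not knowing a positive linear system driven by bounded, nonnegative, adversarial disturbances. The plant has $m$ inputs, a strictly positive linear stage cost, positivity-preserving input bounds $|u|\le Ex$, and finite optimal cost. We construct one deterministic controller, depending only on $m$, whose accumulated cost is at most $2m+\varepsilon$ times the clairvoyant optimum plus a constant, for every $\varepsilon>0$. It uses no model set, does not know the state dimension, and measures only $Ex$ and the stage cost. Conversely, no deterministic controller achieves a ratio below $\max\{m+1,\,2m-6\sqrt m\}$, even with state measurements and at most $2m$ stable candidate models. Given a bound on the conditioning of the plant, we also obtain finite-horizon guarantees for unbounded disturbances. For mass-conserving networks, these give an $\ell_1$ gain that is polynomial in $m$ and in the known-model gain, whatever the network size.

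## 1 Introduction

An adaptive controller pays for what it learns. When disturbances are adversarial, the payment need not stop, since a disturbance can make a good action look bad each time it is tried. Minimax adaptive control quantifies this effect through a dynamic game against the model and the disturbance [2]. Explicit solutions are available for special classes, including fully actuated, single-input and scalar plants [3]–[5]. For general linear systems, the cost of learning can be exponential in the state dimension [6].

Positive systems with linear costs are a natural place to look for better scaling. With a known model, the optimal cost is linear in the state [7], [8], and it can be learned from sufficiently informative state data [9]. Bencherki, Ohlin and Meijer [1] observed that nonnegative disturbances make it possible to refute models, and that a single sum of the data records the disturbance needed by every remaining model. Their certainty-equivalence (CE) controller follows the consistent model that needs the least disturbance. They certify it for finite model sets satisfying a family of coupled inequalities, and leave performance guarantees for continuum classes open.

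We ask how close an adaptive controller can come to the optimal cost of the *true* plant. With quadratic costs and unconstrained inputs, large probing signals reduce the cost of model uncertainty to a sublinear term [10]. Positivity constraints rule out such signals. One could instead give equal budgets to all $2^m$ candidate gains, as when combining online algorithms [11], but then only a share $2^{-m}$ of the cost is sure to be well spent. Results on corrupted bandits [12] suggest a price proportional to the number of unknown parameters, which here grows with the state dimension.

We show that the number of inputs alone decides the worst case. The optimal competitive ratio $\kappa_m^\star$ of deterministic controllers, over the plants of Section 2 and bounded nonnegative disturbances, satisfies

$$\max\{m+1,\ 2m-6\sqrt m\}\ \le\ \kappa_m^\star\ \le\ 2m .$$

**Contributions.**

- *(C1)* We move the consistency set and history vector of [1] from the space of models to $\mathbb R^{2m}$. There, the CE rule gives a guarantee without any compatibility condition between models; see Section 3.
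- *(C2)* We construct a model-free controller with ratio $2m$. It covers unstable plants. It also accepts expanding safe input bounds as in [1], provided the limiting bound admits a finite cost, and then competes with the optimum under that bound; see Theorem 1.
- *(C3)* When a condition bound is known, we give finite-horizon estimates whose constants do not depend on the state dimension; see Theorem 2.
- *(C4)* We prove that the leading constant 2 is optimal; see Theorem 3. Our controller solves up to $2^m$ linear programs per update. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time controller that switches among the same gains has a comparable finite-horizon bound; see Theorem 4.

**Organization.** Section 2 states the problem and Section 3 reformulates it. Section 4 contains the controller and its guarantees, Section 5 the lower bounds, and Section 6 concluding remarks. The longer proofs are in the appendix.

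**Notation.** Inequalities and absolute values are elementwise, $[a]_j$ is the $j$th entry of $a$, and $\mathbf 1$ is the all-ones vector. Logarithms are natural. We write $d=2m$. The coordinates of $\mathbb R^d$ are indexed by *literals* $(j,+)$ and $(j,-)$, $j=1,\dots,m$. A *sign vector* is an element $\sigma\in\{\pm1\}^m$, and its literals are $(j,\sigma_j)$, $j=1,\dots,m$.

## 2 Problem formulation

### 2.1 Positive system class

Consider

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad |u_t|\le E_tx_t,\qquad c_t=s^\top x_t+r^\top u_t, \tag{1}$$

with $x_0,w_t\in\mathbb R^n_+$ and $u_t\in\mathbb R^m$. A *plant* is a tuple $(A,B,E,s,r)$, of any state dimension $n$, that satisfies the following assumption.

**Assumption 1 (Positivity and finite cost).** We have $E\in\mathbb R_+^{m\times n}$, and

(i) $A\ge|B|E$;

(ii) $s>E^\top|r|$;

(iii) the equation $p=s+A^\top p-E^\top|r+B^\top p|$ has a solution $p\in\mathbb R_+^n$.

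This is Assumption 3 of [1], with strict inequality in (ii), imposed on the true system only. We fix a solution $p$ and put $q=r+B^\top p$.

**Assumption 2 (Safe input bounds).** We have $0\le E_t\le E$ and $E_t\to E$.

The bound is *fixed* if $E_t=E$ for all $t$. Every input allowed by (1) keeps the state nonnegative.

**Remark 1 (Expanding input sets).** Our arguments concern one trajectory at a time, so $E_t$ and $E$ may depend on the trajectory. The bounds $E_t=E(\mathcal C_t)$ of [1] increase and stay below the bound of the true model, so they converge. Their limit inherits (i) and (ii) whenever the bound of the true model satisfies them. It satisfies (iii) whenever $E_0$ does. Indeed, the right-hand side of (iii) is monotone in $p$ by (i), and its iterates from zero increase and stay below the solution for $E_0$.

### 2.2 A competitive dual control problem

Controllers are deterministic and causal. Our controllers measure only the $m$ input limits

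$$y_t=E_tx_t$$

before choosing $u_t$, and the stage cost $c_t$ afterwards. Our lower bound on the ratio also allows state measurements.

Let $J_T=\sum_{t=0}^Tc_t$. Let $J_T^\star$ be the minimum of this sum over all input sequences with $|u_t|\le Ex_t$, for the same plant, initial state and disturbance sequence. Thus $J^\star_T$ is the cost of a controller that knows both the model and the future.

A controller is *$\kappa$-competitive* on a plant if, for every $x_0\ge0$ and every bounded $w\ge0$,

$$\sup_{T}\,\bigl(J_T-\kappa'J_T^\star\bigr)<\infty\qquad\text{for all }\kappa'>\kappa. \tag{2}$$

**Problem 1.** Find the infimum $\kappa_m^\star$ of all $\kappa$ such that a single controller is $\kappa$-competitive on every plant with $m$ inputs and a fixed bound.

**Remark 2 (Choice of benchmark).** With expanding input sets, the benchmark cannot be given the larger bound of the true model. Take $x_{t+1}=\alpha x_t+u_t+1$ and $c_t=x_t$, with $\alpha\in\{1,2-\delta\}$ and $0<\delta<1$. If $\alpha=2-\delta$, the other model is never refuted, so safety forces $u_t\ge-x_t$. The average cost is then at least $1/\delta$, whereas $u_t=-\alpha x_t$ gives average cost 1.

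## 3 Reformulation in the input space

### 3.1 A cost balance

We call $L\ge1$ a *condition bound* of the plant if, for all $x\ge0$ and $|u|\le Ex$, with $c=s^\top x+r^\top u$,

$$c/L\le p^\top x\le Lc,\qquad p^\top(Ax+Bu)\le Lc,\qquad \|Ex\|_\infty\le Lc,\qquad\|q\|_\infty\le L. \tag{3}$$

All large $L$ qualify, because $c\ge(s-E^\top|r|)^\top x$ and $p\ge s-E^\top|r|>0$.

Define $\xi_\star,a_t\in\mathbb R^d_+$ by

$$[\xi_\star]_{(j,\pm)}=\max\{\pm q_j,0\},\qquad [a_t]_{(j,\pm)}=[y_t\pm u_t]_j .$$

Put $V_t=p^\top x_t$ and $\omega_t=p^\top w_t+|q|^\top(E-E_t)x_t\ge0$. The total inflow and the peak inflow are

$$D_T=p^\top x_0+\sum_{t=0}^Tp^\top w_t,\qquad \widehat D_T=\max\{p^\top x_0,\,p^\top w_0,\dots,p^\top w_T\}.$$

**Lemma 1 (Cost balance).** Every trajectory of (1) satisfies

$$c_t+V_{t+1}-V_t=\omega_t+\xi_\star^\top a_t. \tag{4}$$

Moreover, $D_T-L\widehat D_T\le J_T^\star\le D_T$ for every condition bound $L$.

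*Proof.* By Assumption 1(iii), the left-hand side of (4) equals $p^\top w_t+|q|^\top Ex_t+q^\top u_t$. Since $\xi_\star^\top a_t=|q|^\top y_t+q^\top u_t$, this gives (4).

For the second claim take $E_t=E$. Choose a sign vector $\sigma_\star$ with $[\sigma_\star]_jq_j\le0$ for all $j$. The input $\operatorname{diag}(\sigma_\star)y_t$ makes $\xi_\star^\top a_t=0$, and summing (4) gives $J_T^\star\le D_T$.

For arbitrary admissible inputs, (4) shows that $\Delta_t=V_0+\sum_{\tau<t}(p^\top w_\tau-c_\tau)$ satisfies $\Delta_t\le V_t\le Lc_t$. Hence $\Delta_{t+1}\le(1-1/L)\Delta_t+\widehat D_T$ for $t\le T$. By induction, $D_T-J_T=\Delta_{T+1}\le L\widehat D_T$. ∎

Identity (4) is the usual advantage decomposition [13]. It splits the cost into an unavoidable part $\omega_t$ and a *waste* $\xi_\star^\top a_t$. By the second claim, (2) says that the objective $\sum_t(c_t-\gamma^\top w_t)$ of [1] stays bounded above for the plant-specific penalty $\gamma=\kappa'p$.

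### 3.2 Consistency set and history vector

For a sign vector $\sigma$, let

$$\Xi_\sigma=\{\xi\in[0,L]^d:\ [\xi]_{(j,\sigma_j)}=0\text{ for all }j\}.$$

If $u_t=\operatorname{diag}(\sigma)y_t$, then $\xi^\top a_t=0$ for all $\xi\in\Xi_\sigma$. We fix $\sigma_\star$ as in the proof above, so that $\xi_\star\in\Xi_{\sigma_\star}$ whenever $L$ is a condition bound.

Since $\omega_t\ge0$, the waste over a time window cannot exceed the cost, apart from a boundary term. After normalization, each window therefore gives an inequality $z^\top\xi_\star\le1$ with a measured vector $z$. The candidate that needs the least disturbance is the one that attributes the most cost to waste. The next lemma analyzes the rule that always follows this candidate.

**Lemma 2 (Certainty equivalence).** Let $L\ge1$ and $0<\varepsilon\le1$, and let $N$ be a positive integer with

$$N\ge6d^2\varepsilon^{-2}\log(2L^2dN). \tag{5}$$

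Let $\mathcal S$ be a nonempty set of sign vectors and let $z_0,\dots,z_{N-1}\in[0,2L]^d$. Starting from $\mathcal C_0=\bigcup_{\sigma\in\mathcal S}\Xi_\sigma$ and $Z_0=0$, define

$$\mathcal C_{k+1}=\{\xi\in\mathcal C_k:\ z_k^\top\xi\le1\},\qquad Z_{k+1}=Z_k+z_k. \tag{6}$$

Suppose that, for each $k<N$, some maximizer $\xi_k$ of $Z_k^\top\xi$ over $\mathcal C_k$ satisfies $z_k^\top\xi_k=0$. Then

$$Z_N^\top\xi\le\Bigl(1-\frac{1-\varepsilon}{2m}\Bigr)N\qquad\text{for all }\xi\in\mathcal C_N .$$

*Proof.* See Appendix A.1. ∎

Thus every surviving candidate agrees that nearly a share $1/(2m)$ of the cost was unavoidable. The vector $\xi_\star$ need not be identified.

## 4 A model-free certainty-equivalence controller

Given $L\ge1$ and $0<\varepsilon\le1/4$, let $N$ be the smallest positive integer satisfying (5), and put

$$H=\frac{2Ld}{\varepsilon},\qquad \rho=\frac{2m}{1-2\varepsilon},\qquad K=4NH\,(4L^2H)^{2^m}. \tag{7}$$

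**Basic controller.** The controller stores a cost *ceiling* $\theta$, initially $\theta_0>0$, and a list $\mathcal S$, initially containing all sign vectors. To *reset* means to set $\mathcal C=\bigcup_{\sigma\in\mathcal S}\Xi_\sigma$ and $Z=0$. After an initial reset, it repeats the following *round*.

1. Choose $\hat\xi\in\arg\max_{\xi\in\mathcal C}Z^\top\xi$, and choose $\sigma\in\mathcal S$ with $\hat\xi\in\Xi_\sigma$.
2. Apply $u_t=\operatorname{diag}(\sigma)y_t$ until the stage costs of this round first add up to at least $H\theta$. Let $c$ be the last of them.
3. If $c\le\theta$, the round is *quiet*. Update $(\mathcal C,Z)$ by (6) with
$$z=\frac1{(H+2L)\theta}\sum_{t\text{ in the round}}a_t .$$
If this is the $N$th round since the last reset, call these $N$ rounds a *block*, and reset.
4. If $c>\theta$, the round ends in an *alarm*. Set $\theta=2c$ and reset.

**Pruned controller.** This variant also deletes $\sigma$ from $\mathcal S$ at an alarm, before resetting, unless $\sigma$ is the only element left. Discarding falsified gains is a classical device of switching control [14].

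**Restarted controller.** Let $(L_i,\varepsilon_i)$, $i\ge0$, be parameters, with constants $\rho_i,K_i$ from (7). *Epoch* $i$ runs a fresh pruned controller with these parameters and initial ceiling $\theta_i$. It ends when its stage costs first add up to at least

$$G_i=K_{i+1}K_i\theta_i/\varepsilon_i .$$

The next epoch uses $\theta_{i+1}=\max\{K_i\theta_i,c\}$, where $c$ is the last stage cost of epoch $i$.

**Theorem 1.** Consider the restarted controller with $L_i=i+1$, $\varepsilon_i=1/(i+4)$ and $\theta_0=1$, which depends only on $m$. Along every closed-loop trajectory with bounded $w\ge0$ for which Assumptions 1 and 2 hold, it satisfies (2) with $\kappa=2m$. In particular, $\kappa_m^\star\le2m$.

*Proof.* See Appendix A.3. ∎

The additive constant in (2) may depend on the plant, the trajectory and $\kappa'$. Theorem 1 bounds the time average of the state, but does not assert that the state itself is bounded. Prior information gives uniform estimates.

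**Theorem 2.** Consider a plant with a fixed bound and a known condition bound $L$. Let $0<\varepsilon\le1/4$ and $\theta_0>0$. The following hold for all $x_0\ge0$, all $w\ge0$ and all $T$.

(i) The basic controller satisfies
$$J_T\le\frac{2m}{1-2\varepsilon}D_T+4NH\max\Bigl\{\theta_0,\ 2\max_{t\le T}c_t\Bigr\},$$
where $NH=O\bigl(Lm^3\varepsilon^{-3}\log(Lm/\varepsilon)\bigr)$.

(ii) If $\theta_0\ge4L^2\widehat D_T$, the pruned controller satisfies
$$\max_{t\le T}c_t\le K\theta_0,\qquad J_T\le\frac{2m}{1-2\varepsilon}D_T+K\theta_0 .$$

(iii) The restarted controller with $(L_i,\varepsilon_i)=(L,\varepsilon)$ satisfies
$$J_T\le\frac{2m}{(1-2\varepsilon)^2}D_T+K'\max\{\theta_0,\widehat D_T\},$$
where $K'$ depends only on $m$, $L$ and $\varepsilon$.

*Proof.* See Appendices A.2 and A.3. ∎

**Remark 3.** Theorem 2 has three consequences.

- By (ii), the state stays bounded when a bound on the peak inflow is known.
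- We have $\widehat D_T\le D_T$ and $p\le Ls$. By (iii), the game of [1] therefore has a finite value for large $\gamma$ on every set of plants that share $E,s,r$ and a condition bound.
- The basic controller stores at most $N$ vectors in $\mathbb R^{2m}$ to describe $\mathcal C$, whatever the state dimension and the model set.

**Example 1 (Interval uncertainty).** In Example 2 of [1], the input is scalar and $B$ lies in a box. If the true system satisfies the conditions of Remark 1, Theorem 1 gives ratio 2 while respecting the safe bounds $E(\mathcal C_t)$. In Example 3 of [1], the state matrix is uncertain and the bound is fixed. There the ratio is at most $2m$ whenever the true system satisfies Assumption 1.

**Example 2 (Mass-conserving networks).** Let the bound be fixed, with $s=\mathbf 1$ and $r=0$. Suppose that $\mathbf 1^\top(Ax+Bu)\le\mathbf 1^\top x$ for all admissible pairs, so that mass may leave but is not created. Scale the inputs so that each row of $E$ has largest entry 1, and let $L$ be a known bound on the known-model gain $\|p\|_\infty$.

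Each column of $|B|$ is dominated by a column of $A$, so $\|q\|_\infty\le L$. The other inequalities in (3) follow from $\mathbf 1\le p\le L\mathbf 1$. Also, $c_t$ never exceeds the total injected mass. Theorem 2(i) with $\varepsilon=1/4$ gives

$$\sum_{t=0}^T\|x_t\|_1\le O\bigl(m^3L\log(2mL)\bigr)\Bigl(\theta_0+\|x_0\|_1+\sum_{t=0}^T\|w_t\|_1\Bigr).$$

The implied constant is absolute, and the topology and size of the network are unknown to the controller.

## 5 Lower bounds

A *pattern* is a nonempty set of literals that contains at most one literal of each input. We identify it with its indicator vector in $\{0,1\}^d$. A *design of size $M$* consists of patterns $e_1,\dots,e_M$ and $v_1,\dots,v_M$ such that

- **(D1)** the literals of every sign vector contain some $e_k$;
- **(D2)** $v_i^\top e_k=1$ for $i\ne k$, and $v_i^\top e_i=0$.

Think of $v_i$ as the waste vector of model $i$. By (D1), the adversary can answer any gain with some $e_k$. By (D2), this answer produces one unit of waste in every model except model $k$. Only model $k$ then needs a disturbance to produce the same observation.

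**Lemma 3 (Large designs).** On $m$ inputs there is a design of size $M$ with $\max\{m+1,\,2m-6\sqrt m\}\le M\le 2m$.

*Proof.* We first construct a *chain* of size $M\ge2$ on $M-1$ inputs. Let

$$e_k=\{(1,-),\dots,(k-1,-),(k,+)\}\quad(k<M),\qquad e_M=\{(1,-),\dots,(M-1,-)\},$$

and let $v_i$ be $e_i$ with all signs reversed. Property (D1) follows by locating the first plus sign, if there is one. For $i\ne k$, the patterns $e_i$ and $e_k$ have opposite literals exactly at input $\min\{i,k\}$, which gives (D2). This yields size $m+1$.

Next take chains $(e_i',v_i')$ and $(e_j'',v_j'')$ of sizes $M'$ and $M''$ on disjoint inputs. Add a new input, named $ij$, for each pair $(i,j)$. Define

$$e_{ij+}=e_i'\cup\{(ij,+)\},\qquad e_{ij-}=e_j''\cup\{(ij,-)\},$$

$$v_{ij\pm}=v_i'\cup v_j''\cup\{(il,+):l\ne j\}\cup\{(kj,-):k\ne i\}\cup\{(ij,\mp)\}.$$

These are patterns. Every sign vector contains some $e'_i$, some $e''_j$ and one literal of input $ij$, so (D1) holds.

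To check (D2), intersect $v_{ij\pm}$ with $e_{kl+}$. If $k\ne i$, the intersection is the single literal of $v_i'\cap e_k'$. If $k=i$ and $l\ne j$, it is $\{(il,+)\}$. If $(k,l)=(i,j)$, it is empty for $v_{ij+}$ and equals $\{(ij,+)\}$ for $v_{ij-}$. The patterns $e_{kl-}$ are handled symmetrically.

This design has size $2M'M''$ and uses $(M'+1)(M''+1)-3\ge M'M''$ inputs. Unused inputs do not affect (D1) or (D2). For $m\ge6$, put $k_1=\lfloor\sqrt{m+3}\rfloor$ and $k_2=\lfloor(m+3)/k_1\rfloor$, and take $M'=k_1-1$ and $M''=k_2-1$. Since $k_1k_2\ge m+4-k_1$ and $k_2\le k_1+2$,

$$2M'M''\ge2m+6-6k_1\ge2m-6\sqrt m .$$

For $m<6$ the last expression is negative, so the chain suffices. ∎

**Remark 4.** If each $v_i$ is $e_i$ with reversed signs, (D2) describes a partition of the complete graph on $M$ vertices into at most $m$ complete bipartite graphs. The Graham–Pollak theorem [15] then forces $M\le m+1$. The second construction passes this barrier by giving up that symmetry. It already has size 8 on 6 inputs.

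To realize a design dynamically, let $v$ be a pattern and let $0<\eta\le1/(16m)$. Consider states $x^{\rm in}\in\mathbb R^m_+$, $x^{\rm buf}\in\mathbb R^d_+$ and $x^{\rm out}\in\mathbb R_+$, the fixed bound $Ex=x^{\rm in}$, and

$$
\begin{aligned}
x^{\rm in}_{t+1}&=w_t^{\rm in},\\
x^{\rm buf}_{t+1}&=(1-\eta)x^{\rm buf}_t+\tfrac12a_t+w_t^{\rm buf},\\
x^{\rm out}_{t+1}&=\eta\,v^\top x_t^{\rm buf}+w_t^{\rm out},\\
c_t&=\eta^2\mathbf 1^\top x^{\rm in}_t+\eta^2\mathbf 1^\top x_t^{\rm buf}+x_t^{\rm out}.
\end{aligned}\tag{8}
$$

Input $j$ divides the incoming mass between two buffers, and the buffers listed in $v$ drain into a costly compartment. Assumption 1 holds with

$$p^{\rm in}=(\eta+\eta^2)\mathbf 1,\qquad p^{\rm buf}=\eta\mathbf 1+v,\qquad p^{\rm out}=1. \tag{9}$$

The plant creates no mass and is stable under every admissible input.

**Theorem 3.** Let $\kappa<\max\{m+1,\,2m-6\sqrt m\}$. There is a set of at most $2m$ plants of the form (8), differing only in one row of $A$, such that no deterministic causal controller is $\kappa$-competitive on all of them. This holds even if the controller knows the set and measures the full state.

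*Proof.* See Appendix A.4. ∎

The same plants explain why step 1 of the controller involves an exponential search.

**Theorem 4.** Let $\mathsf p,\mathsf q$ be polynomials with positive integer coefficients. Suppose an algorithm, given $m$, $L$ and the measured history, returns a sign vector $\sigma_t$ in time polynomial in $m$, $L$ and the bit length of the history. Suppose that $u_t=\operatorname{diag}(\sigma_t)y_t$ guarantees

$$J_T\le\mathsf p(m)D_T+\mathsf q(m,L)\max\Bigl\{1,\max_{t\le T}c_t\Bigr\}$$

for all plants with a fixed bound and condition bound $L$, all $x_0,w\ge0$ and all $T$. Then $\mathrm P=\mathrm{NP}$.

*Proof.* See Appendix A.5. ∎

## 6 Conclusion

Under nonnegative disturbances, the measured cost is enough to test hypotheses about a positive system, and only $2m$ numbers need to be tested. Certainty equivalence on these numbers gives competitive ratio $2m$ for bounded disturbances, without a model set. In the worst case, full state measurements and a short list of candidate models improve this by at most $6\sqrt m$. Two questions remain open.

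(i) Determine $\kappa_m^\star$ exactly for $m\ge2$. Our bounds give $\kappa_1^\star=2$.

(ii) Reduce the constants $K$ and $K'$ for unstable plants, which are doubly exponential in $m$ in our proof.

## A Proofs

### A.1 Proof of Lemma 2

We use a continuous exponential-weights potential, as in the analysis of universal portfolios [16], [17]. It appears only in the proof.

Let $\mathcal I$ be the set of literals whose coordinate is not identically zero on $\mathcal C_0$, and work in $\mathbb R^{\mathcal I}$, where $1\le|\mathcal I|\le d$. The polytopes $\mathcal K_k=\operatorname{conv}\mathcal C_k$ decrease with $k$ and lie in $[0,L]^{\mathcal I}$. Each $\mathcal C_k$ contains $0$ and the unit vectors of $\mathbb R^{\mathcal I}$ divided by $2L$. Hence $\mathcal K_k$ contains the cube $Q=[0,1/(2Ld)]^{\mathcal I}$.

If $\zeta\in\mathcal K_k$ and $\phi$ is smooth and nonnegative on $\mathcal K_k$, then

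$$\int_{\mathcal K_k}\bigl(d\cdot\phi+(\xi-\zeta)^\top\nabla\phi\bigr)\ge0. \tag{10}$$

Indeed, by convexity the field $(\xi-\zeta)\phi$ has nonnegative outward flux, and its divergence is at most the integrand.

*Step 1: progress in one round.* Fix $k<N$ and define

$$\mu_k=Z_k^\top\xi_k,\qquad f(\xi)=1-z_k^\top\xi,\qquad g(\xi)=\varepsilon(\mu_k-Z_k^\top\xi),\qquad g_0=g(0)=\varepsilon\mu_k .$$

On $\mathcal K_{k+1}$ we have $0\le f\le1$ and $g\ge0$. Both $0$ and $\xi_k$ lie in $\mathcal K_{k+1}$, with $f(0)=f(\xi_k)=1$ and $g(\xi_k)=0$. Let $\langle\cdot\rangle$ denote the mean over $\mathcal K_{k+1}$ with density proportional to $e^{-g}$.

Apply (10) on $\mathcal K_{k+1}$ with $\zeta=\xi_k$ and $\phi=fe^{-g}$. Since $(\xi-\xi_k)^\top\nabla f=f-1$ and $(\xi-\xi_k)^\top\nabla g=g$,

$$(d+1)\langle f\rangle-\langle fg\rangle\ge1. \tag{11}$$

For $g\equiv0$ this is the classical Minkowski–Radon bound on the centroid of a convex body.

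To improve $d+1$ to $d$, apply (10) again with $\zeta=0$ and $\phi=fge^{-g}$. Now $\xi^\top\nabla f=f-1$ and $\xi^\top\nabla g=g-g_0$, so

$$0\le\bigl\langle d\cdot fg+(f-1)g+f(1-g)(g-g_0)\bigr\rangle\le(d+1+g_0)\langle fg\rangle-g_0\langle f\rangle .$$

Here we dropped the nonpositive terms $(f-1)g$ and $-fg^2$. Substitution in (11) gives

$$\Bigl(d+\frac{d+1}{d+1+g_0}\Bigr)\langle f\rangle\ge1 .$$

Using $1/(d+x)\ge1/d-x/d^2$ and $d+1\le d^2$, we obtain

$$\langle f\rangle\ge\frac1d-\frac1{\varepsilon\mu_k}\qquad\text{whenever }\mu_k>0. \tag{12}$$

*Step 2: upper bound on the potential.* Let $S_k(\xi)=k-Z_k^\top\xi$ and $W_k=\int_{\mathcal K_k}e^{-\varepsilon S_k}$. Then $W_{k+1}\le\langle e^{-\varepsilon f}\rangle W_k$. Since $e^{-\varepsilon f}\le1-\varepsilon(1-\varepsilon/2)f$ for $0\le f\le1$,

$$\log W_{k+1}\le\log W_k-\varepsilon(1-\varepsilon/2)\langle f\rangle .$$

Let $l$ be the largest index below $N$ with $\mu_l\le l/2$. It exists because $\mu_0=0$. On $\mathcal K_l$ we have $S_l\ge l/2\ge l/d$, so

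$$\log W_{l+1}\le\log W_l\le|\mathcal I|\log L-\varepsilon l/d .$$

For $l<k<N$, (12) gives $\langle f\rangle\ge1/d-2/(\varepsilon k)$. Summing over these $k$,

$$\log W_N\le|\mathcal I|\log L-\varepsilon\Bigl(1-\frac\varepsilon2\Bigr)\frac{N-1}d+2\log(eN). \tag{13}$$

*Step 3: lower bound on the potential.* Let $\xi\in\mathcal C_N$. The cube $(1-1/N)\xi+Q/N$ lies in $\mathcal K_N$. On this cube $S_N\le S_N(\xi)+1$, because $Z_N\ge0$ and $Z_N^\top\xi\le N$. Therefore

$$\log W_N\ge-|\mathcal I|\log(2LdN)-\varepsilon\bigl(S_N(\xi)+1\bigr).$$

Put $\Lambda=\log(2L^2dN)\ge\log(eN)$. Comparison with (13), followed by (5), gives

$$S_N(\xi)\ge\Bigl(1-\frac\varepsilon2\Bigr)\frac Nd-\frac32-\frac{2d\Lambda}\varepsilon\ge\Bigl(1-\frac\varepsilon2\Bigr)\frac Nd-\frac{3d\Lambda}\varepsilon\ge(1-\varepsilon)\frac Nd .$$

This is the claim. ∎

### A.2 Proof of Theorem 2(i)–(ii)

In this subsection $L$ is a condition bound, and $E_t$ may vary. By (3),

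$$V_{t+1}\le Lc_t+p^\top w_t\le Lc_t+\omega_t. \tag{14}$$

**Lemma 4.** Run the basic or the pruned controller, and suppose that $\sigma_\star\in\mathcal S$ up to time $T$. If $\bar\theta$ is the ceiling after step $T$, then

$$J_T\le\rho\Bigl(V_0+\sum_{t=0}^T\omega_t\Bigr)+4NH\bar\theta .$$

*Proof.* Consider a quiet round with ceiling $\theta$ and last step $t_1$. Its cost lies between $H\theta$ and $(H+1)\theta$. Sum (4) over the round and apply (14) at $t_1$. This bounds the waste of the round by $(H+1)\theta+Lc_{t_1}\le(H+2L)\theta$, so $z^\top\xi_\star\le1$. Moreover, $z\in[0,2L]^d$ because $\|a_t\|_\infty\le2Lc_t$, and $z^\top\hat\xi=0$ because $\hat\xi\in\Xi_\sigma$.

Lemma 2 therefore applies to each block, with $\xi_\star\in\mathcal C_N$. A block costs at least $NH\theta$, so the ratio of its waste to its cost is at most

$$\Bigl(1+\frac{2L}H\Bigr)\Bigl(1-\frac{1-\varepsilon}d\Bigr)\le1-\frac{1-2\varepsilon}d=1-\frac1\rho .$$

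By (4), a block occupying the steps $t_0,\dots,t_1$ satisfies

$$\sum_{t=t_0}^{t_1}c_t\le\rho\Bigl(V_{t_0}-V_{t_1+1}+\sum_{t=t_0}^{t_1}\omega_t\Bigr). \tag{15}$$

Cut the interval $[0,T]$ after each alarm. A piece with ceiling $\theta$ consists of consecutive blocks followed by a remainder. The remainder costs at most $N(H+1)\theta$, plus its last stage cost if it ends in an alarm. The bounds (15) telescope over the blocks of the piece. If the piece starts at $t_0>0$, then $V_{t_0}\le L\theta/2+\omega_{t_0-1}$ by (14), and step $t_0-1$ belongs to no block.

Successive ceilings at least double, so they sum to at most $2\bar\theta$. The stage costs that trigger alarms sum to at most $\bar\theta$. The total additive term is thus at most

$$\bigl(\rho L+2N(H+1)+1\bigr)\bar\theta\le4NH\bar\theta,$$

where we used $\rho L\le H/4$ and $H\ge16$. ∎

For a fixed bound, $V_0+\sum_{t\le T}\omega_t=D_T$. The basic controller never changes $\mathcal S$, and $\bar\theta\le\max\{\theta_0,2\max_{t\le T}c_t\}$. This proves Theorem 2(i). Part (ii) is a special case of the next lemma.

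**Lemma 5.** Run the pruned controller. Suppose that $V_0\le2L\theta_0$ and that $\omega_t\le\theta_0/(4L^2)+c_t/4$ for $t\le T$. Then

$$\max_{t\le T}c_t\le K\theta_0,\qquad J_T\le\rho\Bigl(V_0+\sum_{t=0}^T\omega_t\Bigr)+K\theta_0 .$$

*Proof.* Every round with ceiling $\theta$ starts with $V\le2L\theta$. For the first round this is assumed. For later rounds the preceding stage cost is at most $\theta$, and (14) applies.

Within a round, every stage cost before the last is below $H\theta$. By (3) and (14), the last one is at most

$$L\max\bigl\{2L\theta,\ (L+\tfrac14)H\theta+\tfrac14\theta\bigr\}\le2L^2H\theta .$$

So an alarm multiplies the ceiling by at most $4L^2H$.

We claim that a round using $\sigma_\star$ cannot end in an alarm. In such a round, (4) gives

$$V_{t+1}\le V_t-\tfrac34c_t+\frac\theta{4L^2}.$$

Since $c_t\ge V_t/L$, the inequality $V_t\le\theta/L$ persists once it holds, and it implies $c_t\le\theta$. An alarm would therefore require $V_t>\theta/L$, and hence $c_t>\theta/L^2$, throughout the round. Then $V_{t+1}\le V_t-c_t/2$ at every step. The round would cost at most $4L\theta<H\theta$, a contradiction.

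Thus $\sigma_\star$ is never deleted, and there are at most $2^m-1$ alarms. Hence $\bar\theta\le(4L^2H)^{2^m-1}\theta_0$. Both claims follow, the second by Lemma 4. ∎

### A.3 Proof of Theorems 1 and 2(iii)

By Assumptions 1(ii) and 2, there are numbers $\delta_t\ge0$ with $\delta_t\to0$ such that $\omega_t\le p^\top w_t+\delta_tc_t$. For a fixed bound take $\delta_t=0$.

Fix $T$. Call epoch $i$ *valid* if $L_i$ is a condition bound, $\theta_i\ge4L_i^2\widehat D_T$, and $\delta_t\le1/4$ during the epoch. A valid epoch starts with $V\le L_i\theta_i+\widehat D_T\le2L_i\theta_i$, by (14) and the choice of $\theta_i$. So Lemma 5 applies to it. Since $2\rho_iL_i\le K_i$, its cost up to time $T$ is at most

$$\rho_i\sum_t\omega_t+2K_i\theta_i,$$

where the sum runs over its steps up to $T$.

If a valid epoch ends by time $T$, Lemma 5 also gives $\theta_{i+1}=K_i\theta_i$. The additive term of the next epoch is then $2K_{i+1}\theta_{i+1}=2\varepsilon_iG_i$, which is at most $2\varepsilon_i$ times the cost of epoch $i$.

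Suppose that epoch $i$ starts at $t_i\le T$, and that it and all later epochs starting by time $T$ are valid. Since $\varepsilon_i$ and $\rho_i$ are nonincreasing, summation over these epochs gives

$$(1-2\varepsilon_i)\sum_{t=t_i}^Tc_t\le\rho_i\sum_{t=t_i}^T\omega_t+2K_i\theta_i. \tag{16}$$

*Proof of Theorem 1.* If some epoch never ends, then $J_T$ is bounded and (2) is immediate. Otherwise $t_i\to\infty$ and $\theta_i\ge2^i$, while $\widehat D_T$ is bounded in $T$. So all sufficiently late epochs are valid for every $T$. With $\bar\delta_i=\sup_{t\ge t_i}\delta_t$, (16) gives

$$(1-2\varepsilon_i-\rho_i\bar\delta_i)\sum_{t=t_i}^Tc_t\le\rho_iD_T+2K_i\theta_i\qquad(T\ge t_i).$$

The quotient $\rho_i/(1-2\varepsilon_i-\rho_i\bar\delta_i)$ tends to $2m$. Given $\kappa'>2m$, fix a large $i$ for which it is below $\kappa'$. Then $J_T-\kappa'D_T$ is bounded above, and Lemma 1 gives (2). ∎

*Proof of Theorem 2(iii).* Put $G=4L^2K^2\widehat D_T/\varepsilon$. Epoch $i$ is valid exactly when $\theta_i\ge4L^2\widehat D_T$. The numbers $\theta_i$ at least double, so the invalid epochs come first, and their budgets $G_i<G$ sum to at most $2G$.

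Let $t\le T$ be the last step of an invalid epoch $i$. Either $t=0$ or $c_{t-1}\le\max\{G_i,\theta_i\}\le G$. Hence $c_t\le L(LG+\widehat D_T)\le2L^2G$, and so $\theta_{i+1}\le2L^2G$. This epoch costs at most $G_i+\theta_{i+1}$, and an unfinished one costs less than $G_i$. The invalid epochs therefore cost at most $2G+4L^2G$ in total.

If a valid epoch starts by time $T$, the first one has $\theta_i\le\max\{\theta_0,2L^2G\}$, and (16) bounds the remaining cost. ∎

### A.4 Proof of Theorem 3

Take a design of size $M>\kappa$ from Lemma 3, and let model $i$ be (8) with $v=v_i$. Given a controller, we construct one trajectory that is consistent with all $M$ models. Set $x_0=0$ and $w^{\rm buf}=0$.

*The adversary.* It keeps a stock $h_t\in\mathbb R^d_+$ with $h_0=0$. After seeing $u_t$, it adds $a_t/2$ to the stock. It then subtracts patterns $e_k$, one at a time, for as long as some pattern can be subtracted without creating a negative entry. If $e_k$ is subtracted $\nu_{k,t}$ times, then

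$$h_{t+1}=h_t+\tfrac12a_t-\sum_k\nu_{k,t}e_k .$$

Some input $j$ now has stock below 1 in both of its literals. Otherwise there would be a sign vector all of whose literals have stock at least 1, and by (D1) another pattern could be subtracted. The adversary lets $x_{t+1}^{\rm in}$ be the $j$th unit vector. The next addition then distributes one unit between the two literals of $j$. Consequently $0\le h_t\le2\cdot\mathbf 1$ for all $t$.

Starting from zero, define

$$\beta_{k,t+1}=(1-\eta)\beta_{k,t}+\nu_{k,t},\qquad\bar h_{t+1}=(1-\eta)\bar h_t+\eta h_t,$$

and put $\beta_t=\sum_k\beta_{k,t}$. Induction on $t$ gives

$$x_t^{\rm buf}=\sum_k\beta_{k,t}e_k+h_t-\bar h_t,\qquad\|h_t-\bar h_t\|_\infty\le2. \tag{17}$$

The adversary completes the state by setting $x^{\rm out}_{t+1}=\eta(\beta_t+2m)$.

*Cost of the controller.* For $t\ge1$ we have $\eta\mathbf 1^\top x_t^{\rm buf}=1-(1-\eta)^{t-1}$. Each pattern has between 1 and $m$ literals, so (17) gives

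$$(\mathbf 1^\top x_t^{\rm buf}-4m)/m\le\beta_t\le\mathbf 1^\top x_t^{\rm buf}+4m .$$

Since $\eta\le1/(16m)$, it follows that

$$\eta\beta_t\le c_{t+1}\le2\quad(t\ge0),\qquad c_t\ge\frac1{4m}\quad(t\ge2+1/\eta). \tag{18}$$

In particular, $J_T\ge T/(8m)$ for large $T$.

*Cost of the benchmark.* By (D2) and (17), $|v_i^\top x_t^{\rm buf}-(\beta_t-\beta_{i,t})|\le2m$. Model $i$ thus explains the trajectory with a bounded disturbance satisfying

$$0\le w_t^{\rm out}\le\eta(\beta_{i,t}+4m).$$

Let $J_T^{\star,i}$ be its clairvoyant cost. This cost does not depend on $w_T$, so Lemma 1 and (9) give $J_T^{\star,i}\le\sum_{t<T}\eta(\beta_{i,t}+6m)$. Summing over $i$ and using (18), we obtain for large $T$

$$\sum_{i=1}^MJ_T^{\star,i}\le J_T+6mM\eta T\le(1+48m^2M\eta)J_T .$$

Choose $\eta$, independently of the controller, so that $\kappa''=M/(1+48m^2M\eta)>\kappa$. Some index $i$ satisfies $J_T\ge\kappa''J_T^{\star,i}$ for infinitely many $T$. Since $J_T\to\infty$, (2) fails for model $i$ and every $\kappa'\in(\kappa,\kappa'')$. ∎

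### A.5 Proof of Theorem 4

We reduce from 3-SAT. Use one input for each variable, and identify the variable and its negation with the two literals of that input. For each clause $\ell_1\vee\ell_2\vee\ell_3$, add two new inputs $j,k$ and the three patterns

$$\{\ell_1,(j,+)\},\qquad\{(j,-),\ell_2,(k,+)\},\qquad\{(k,-),\ell_3\}.$$

Let $m$ be the total number of inputs, $\eta=1/(48m^2\mathsf p(m))$ and $L=2/\eta^2$. By (9), $L$ is a condition bound for every plant (8). Simulate the algorithm against the adversary of Appendix A.4, using these patterns as the $e$'s. The simulation does not require $v$, and all numbers have bit length polynomial in $m$ and $t$. Say that it is *stuck* when no input has stock below 1 in both literals.

Suppose the formula is unsatisfiable. For every $\sigma$, the assignment $-\sigma$ falsifies some clause. The literals of $\sigma$ then include all three literals of that clause, and hence one of its three patterns. So (D1) holds and the simulation never gets stuck.

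Suppose the formula is satisfiable, and let $v$ initially consist of the true literals of a satisfying assignment. View the three patterns of a clause as a path with edges $j$ and $k$, rooted at a pattern containing a true literal. For each pattern without a true literal, add to $v$ its own literal of the edge leading towards the root. Each edge is used at most once. So $v$ is a pattern, and $v^\top e=1$ for every clause pattern $e$.

As long as the simulation is not stuck, (17) shows that its trajectory belongs to the plant (8) with this $v$ and with $0\le w_t^{\rm out}\le4m\eta$. Thus $D_T\le6m\eta(T+1)$. The assumed guarantee and (18) give

$$\frac{T-2-1/\eta}{4m}\le J_T\le\frac{T+1}{8m}+2\,\mathsf q(m,L),$$

which fails for some $T$ polynomial in $m$. The simulation therefore gets stuck within polynomially many steps if and only if the formula is satisfiable. ∎
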